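# Top-K Sparse Softmax Gating Estimates Its Router at Rate 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sharp convergence rates of maximum likelihood in the top-$K$ sparse softmax gating Gaussian mixture of experts, for generic gates in dimension at least three. Up to translation and scale, the gating slopes are estimated at rate $n^{-1}$. This remains true when every expert is fitted by $m\ge2$ copies, where the previously stated rate was $(\log n/n)^{1/(4m)}$. In that setting the gating scale converges at rate $n^{-1/2}$, and the expert slopes, variances and intercepts at rates $n^{-1/4}$, $n^{-1/(2m)}$ and $n^{-1/(4m)}$. No rate carries a logarithm, and every parameter rate is locally minimax optimal. We also classify the fitted architectures: in each case outside our theorem, either the density cannot be approximated or it does not determine the parameters.

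## 1 Introduction

A mixture of experts (MoE) combines several regression models through an input-dependent gate (Jacobs et al., 1991). Its top-$K$ version evaluates only the $K$ experts with the highest scores (Shazeer et al., 2017). The conditional density then jumps wherever the selected set changes. We show that these jumps carry most of the information about the gate.

Ho, Yang and Jordan (2022) obtained parameter rates for Gaussian MoE with input-free gates, and Nguyen, Nguyen and Ho (2023) studied dense softmax gates. Our starting point is the top-$K$ analysis of Nguyen, Akbarian, Yan and Ho (2024), cited below as NAYH. They state the same rates as for dense gates, with exponents governed by the order $\bar r(m)$ of a polynomial system. Zhang and Zhang (2026) proved that $\bar r(m)=2m$. They also showed that synchronized replication of experts makes over-specified dense gates unidentifiable.

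Recent top-$K$ work gives oracle inequalities (He et al., 2026; Ghosh et al., 2026) and separation-dependent recovery of expert functions at rate $\sqrt{\log n/n}$, with a known number of experts (Nguyen, Le, Rinaldo and Ho, 2026). Rate $n^{-1}$ for a boundary is familiar from change-plane regression (Kang et al., 2022). To our knowledge it has not been established for a top-$K$ mixture, where the boundaries share parameters and the experts may be over-specified.

**Problem setup.** Let $G=(\beta_{0i},\beta_i,\theta_i)_{i\le |G|}$ be a list of experts, with $\theta_i=(a_i,b_i,\sigma_i)$ and $w_i=e^{\beta_{0i}}$. Let $f_\theta(y|x)$ be the Gaussian density with mean $a^\top x+b$ and variance $\sigma$. The set $T_G(x)$ contains the $\bar K$ indices with the largest scores $\beta_i^\top x$, with ties going to the smaller index. Put

$$g_G(y|x)=\frac{\sum_{i\in T_G(x)}w_ie^{\beta_i^\top x}f_{\theta_i}(y|x)}{\sum_{i\in T_G(x)}w_ie^{\beta_i^\top x}}.$$

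We observe $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. The true conditional density $g_*$ has this form, with $k_*$ experts of which $K<k_*$ are selected. True parameters carry a star. Write $S(x)$ for the true selected set, $s_j(x)=(\beta_j^*)^\top x$, and $s_{(K)}(x)$ for the $K$-th largest true score.

Fix $K\le\bar K\le k$ and set $m=\bar K/K$. The class $\mathcal O_k$ consists of the lists with entries in $\Omega$ and $\bar K\le|G|\le k$. The log-likelihood $\ell_n$, summed over the sample, is discontinuous. We therefore call any measurable $\widehat G_n\in\mathcal O_k$ with $\ell_n(\widehat G_n)\ge\sup_{\mathcal O_k}\ell_n-1$ a maximum likelihood estimator (MLE).

We remove the translation invariance of the gate by using its *scale*, *shape* and *weights*:

$$t=\Big(\frac1{|G|}\sum_i\|\beta_i-\bar\beta\|^2\Big)^{1/2},\qquad \xi_i=\frac{\beta_i-\bar\beta}{t},\qquad \pi_i=\frac{w_i}{\sum_{i'}w_{i'}}.$$

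Here $\bar\beta$ is the mean slope, and $\xi_i=0$ if $t=0$. The shape alone determines the routing. For $K=1$, the true scale and weights do not affect $g_*$ and cannot be estimated.

**Universal assumptions.**

**(A.1) Inputs.** $X$ has a bounded density with compact support $\mathcal X$. The density is bounded away from zero on a nonempty shell $\mathcal U=\{r_1<\|x\|<r_2\}$.

**(A.2) Generic gate.** We have $k_*\ge4$, any four true slopes are affinely independent, and $0<\mathbb P(j\in S(X))<1$ for every $j$.

**(A.3) Distinct experts.** For $j\ne j'$, the vector $\theta_j^*-\theta_{j'}^*$ is not of the form $(c(\beta_l^*-\beta_{l'}^*),0,0)$ with $c\in\mathbb R$. Pairwise distinct $(b_j^*,\sigma_j^*)$ suffice.

**(A.4) Parameter space.** $\Omega$ is a compact box on which variances are positive. When $m$ is an integer, its interior contains the points $(\beta_{0j}^*+\log\varpi_r,\beta_j^*,\theta_j^*)$ for $j\le k_*$, $r\le m$. Here $(\zeta_r,\varpi_r)_{r\le m}$ are the Gauss–Hermite nodes and weights of $N(0,1)$.

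The points in (A.4) form a list $G^\circ$ with $g_{G^\circ}=g_*$. Our assumptions are stronger than those of NAYH, but some genericity is necessary. For $K=1$, the four slopes $(\pm1,\pm c,0,\dots,0)$ give the same density for every $c>0$.

**Challenge discussion.** Lemmas 1 and 2 of NAYH assert that the fitted and true partitions coincide once the slopes are close. This fails for $d\ge2$, since a small rotation of the slopes rotates the partition. We must control moving boundaries, and we do not use their results. Over-specification adds a second difficulty: we must find every way in which a larger gate can imitate the true one.

**Contributions.** Table 1 summarizes the rates.

**1. Exact-specified settings.** The shape converges at rate $n^{-1}$, and all other identifiable parameters at rate $n^{-1/2}$.

**2. Over-specified settings.** Apart from an explicit exception at $K=2$, consistency requires $m$ to be an integer and $k\ge mk_*$. Whenever the parameters are identifiable, replication does not slow the estimation of the gate.

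| Quantity | NAYH, $m=1$ | Here, $m=1$ | NAYH, $m\ge2$ | Here, $m\ge2$ |
|---|---|---|---|---|
| density | $L_n^{1/2}$ | $n^{-1/2}$ | $L_n^{1/2}$ | $n^{-1/2}$ |
| shape $\xi$ | $L_n^{1/2}$ | $n^{-1}$ | $L_n^{1/(4m)}$ | $n^{-1}$ |
| scale $t$ ($K\ge2$) | $L_n^{1/2}$ | $n^{-1/2}$ | $L_n^{1/(4m)}$ | $n^{-1/2}$ |
| cell weights ($K\ge2$) | $L_n^{1/2}$ | $n^{-1/2}$ | $L_n^{1/2}$ | $n^{-1/2}$ |
| $a$ | $L_n^{1/2}$ | $n^{-1/2}$ | $L_n^{1/(2m)}$ | $n^{-1/4}$ |
| $\sigma$ | $L_n^{1/2}$ | $n^{-1/2}$ | $L_n^{1/(2m)}$ | $n^{-1/(2m)}$ |
| $b$ | $L_n^{1/2}$ | $n^{-1/2}$ | $L_n^{1/(4m)}$ | $n^{-1/(4m)}$ |

*Table 1. Here $L_n=\log n/n$, and $\bar r(m)=2m$ has been substituted into the rates stated by NAYH.*

**High-level proof ideas.** Turning a boundary through an angle $\phi$ costs order $\phi$ in *squared* Hellinger distance. The routing regions are the normal cones of a polytope with triangular two-dimensional faces, so the boundary directions determine the whole shape. Copies of one expert must therefore have nearly equal slopes, and they behave like a mixture with input-free weights. This is why our expert exponents agree with those of Ho, Yang and Jordan (2022, Theorem 2). A local bracketing bound removes the logarithms.

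**Organization.** Sections 2 and 3 treat the two settings, Section 4 gives practical consequences, and Section 5 concludes. Proofs are in the appendices.

**Notations.** Norms of conditional densities are taken under $P_X\otimes dy$. Write $h(G)=\|\sqrt{g_G}-\sqrt{g_*}\|_2$ and $\mathrm{KL}(G)=\mathbb E_X\int g_G\log(g_G/g_*)\,dy$. Then $h^2\le\|g_G-g_*\|_1\le2h$ and $h^2\le\mathrm{KL}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the true model, $P_X$, $\Omega$, $k$ and $\bar K$.

## 2 Exact-specified Settings

We begin with the geometry of routing. For $1\le L<k_*$, let

$$P_L=\operatorname{conv}\Big\{\sum_{j\in S}\beta_j^*:|S|=L\Big\}.$$

This is the $L$-set polytope of discrete geometry (see Andrzejak and Welzl, 2003). Its connection with top-$K$ routing appears in Su et al. (2026).

**Lemma 1.** *The polytope $P_L$ has dimension at least three.*

1. *Its vertices correspond to the sets that are strictly top-$L$ at some $x$.*
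2. *Each edge exchanges one pair $\{j,j'\}$. Edges correspond to* walls*: nonempty cones on which $s_j=s_{j'}$, a fixed set of $L-1$ scores is strictly larger, and all remaining scores are strictly smaller.*
3. *Each two-dimensional face is a triangle whose edges exchange the three pairs of a triple.*
4. *Any two edges are linked by a chain of triangles in which consecutive triangles share an edge.*

A *wall pair* is a pair exchanged along an edge of $P_K$. By (A.2) and Lemma 1, the wall pairs form a connected graph on all $k_*$ experts.

**Voronoi cells.** Following Manole and Ho (2022) and NAYH, assign each fitted index $i$ to the cell $\mathcal C_j$ of the $\theta_j^*$ nearest to $\theta_i$, with a fixed rule for ties. Call $G$ *balanced* if every cell has exactly $m$ elements. For $i\in\mathcal C_j$ put $\Delta\theta_i=\theta_i-\theta_j^*$, and define

$$\Delta(G)=\max_i\|\Delta\theta_i\|,\qquad \mathcal D_{\rm r}(G)=\max_j\max_{i\in\mathcal C_j}\|\xi_i-\xi_j^*\|.$$

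The next lemma is a quantitative form of the triangle-chain argument of Shephard (1963).

**Lemma 2.** *Let $G$ be balanced and let $\epsilon$ be sufficiently small. Suppose that for every wall pair $\{j,j'\}$ and all $i\in\mathcal C_j$, $i'\in\mathcal C_{j'}$, the vector $\beta_i-\beta_{i'}$ is nonzero and makes an angle at most $\epsilon$ with $\beta_j^*-\beta_{j'}^*$. Then $\mathcal D_{\rm r}(G)\lesssim\epsilon$.*

**Theorem 1 (Exact-specified rates).** *Let $k=k_*$ and $\bar K=K$. For $0<s\le cn$, with probability at least $1-Ce^{-cs}$, the MLE has $k_*$ experts and, after relabelling,*

$$\max_j\|\widehat\xi_j-\xi_j^*\|\le\frac sn,\qquad h(\widehat G_n)+\max_j\|\widehat\theta_j-\theta_j^*\|+\mathbf 1_{\{K\ge2\}}\big(|\widehat t-t_*|+\|\widehat\pi-\pi^*\|\big)\le\sqrt{\frac sn}.$$

The proofs are in Appendix A.

## 3 Over-specified Settings

Two quantities decide which pairs $(k,\bar K)$ work. The first is the Tukey depth region

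$$\mathcal Z_K=\{\beta:\beta^\top x\le s_{(K)}(x)\text{ for all }x\in\mathbb R^d\},$$

which contains the slopes at which an extra expert can stay unselected.

The second matters only for $K=2$. Let $\mathcal V$ index the vertices of $P_1$. For $l\in\mathcal V$, let $U_l$ be the open cone where $l$ is strictly first, and let $n_l$ count the experts that are strictly second somewhere in $U_l$. Put

$$k^\dagger=\sum_{l\in\mathcal V}(\bar K-1+n_l)\quad\text{if }K=2,\qquad k^\dagger=\infty\quad\text{otherwise}.$$

Call $(k,\bar K)$ *regular* if $m$ is an integer, $mk_*\le k<k^\dagger$, and either $k=mk_*$ or $\mathcal Z_K=\varnothing$.

**Proposition 1 (Classification).** *Exactly one of the following cases applies.*

*(a) $k<k^\dagger$, and either $m\notin\mathbb N$ or $k<mk_*$. Then $\inf_{\mathcal O_k}h>0$.*

*(b) $(k,\bar K)$ is regular. Then for each $\epsilon>0$ there is $\delta>0$ such that every $G\in\mathcal O_k$ with $h(G)\le\delta$ is balanced and has $\Delta(G)\le\epsilon$.*

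*(c) $m\in\mathbb N$, $mk_*<k<k^\dagger$ and $\mathcal Z_K\ne\varnothing$. Then $g_G=g_*$ for lists $G\in\mathcal O_k$ in which one $\theta_i$ is arbitrary.*

*(d) $k\ge k^\dagger$. If $\Omega$ is large enough, then $g_G=g_*$ for some $G\in\mathcal O_k$ in which two copies of one expert have different slopes.*

The proof is in Appendix B.1. Case (a) includes $\bar K=k$ when $K\ne2$, so the lower bound on $\bar K$ imposed by NAYH does not ensure consistency. In cases (c) and (d), the Hellinger distance cannot control all the fitted parameters.

**Voronoi metric.** For balanced $G$, put $\Pi_j=\sum_{i\in\mathcal C_j}\pi_i$ and $p_i=\pi_i/\Pi_j$ for $i\in\mathcal C_j$. Define polynomials $M_{jr}$ by

$$\sum_{i\in\mathcal C_j}p_i\exp\Big\{z(\Delta a_i^\top x+\Delta b_i)+\frac{z^2}2\Delta\sigma_i\Big\}=1+\sum_{r\ge1}M_{jr}(x)z^r.$$

Let $\mathcal M_j$ be the sum of the absolute values of the coefficients of $M_{j1},\dots,M_{j,2m}$. The loss for the smooth part of the model is

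$$\mathcal D_{\rm s}(G)=\sum_j\mathcal M_j+\mathbf 1_{\{K\ge2\}}\Big(|t-t_*|+\sum_j|\Pi_j-\pi_j^*|\Big).$$

**Lemma 3.** *Let $G\in\mathcal O_k$ be balanced and $i\in\mathcal C_j$. If $m=1$, then $\|\Delta\theta_i\|\asymp\mathcal M_j$. If $m\ge2$, then*

$$\|\Delta a_i\|^2+|\Delta b_i|^{2m}+|\Delta\sigma_i|^m\lesssim\mathcal M_j.$$

**Proposition 2 (Two-sided bounds).** *There is $\epsilon_0>0$ such that every balanced $G\in\mathcal O_k$ with $\Delta(G)\le\epsilon_0$ satisfies*

$$h^2(G)\asymp\mathrm{KL}(G)\asymp\mathcal D_{\rm r}(G)+\mathcal D_{\rm s}(G)^2,\qquad \|g_G-g_*\|_1\asymp\mathcal D_{\rm r}(G)+\mathcal D_{\rm s}(G).$$

These are proved in Appendices B.2 and B.3. The first power of $\mathcal D_{\rm r}$ in $h^2$ produces the fast rate.

**Theorem 2 (Density estimation rate).** *If $(k,\bar K)$ is regular, then $\mathbb P\big(nh^2(\widehat G_n)>s\big)\le Ce^{-cs}$ for all $n$ and all $s>0$.*

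**Theorem 3 (Parameter estimation rate).** *If $(k,\bar K)$ is regular and $0<s\le cn$, then with probability at least $1-Ce^{-cs}$ the MLE is balanced and*

$$\mathcal D_{\rm r}(\widehat G_n)+\mathcal D_{\rm s}(\widehat G_n)^2\le\frac sn.$$

*In particular, the MLE attains the rates in Table 1.*

Both theorems are proved in Appendix B.4.

To state optimality, fix a parameter row of Table 1 with rate $r_n$. For $\xi$, $a$, $\sigma$ or $b$, let $\mathsf d(G,G')$ be the Hausdorff distance between the sets of values in the two lists. For $t$ or $(\Pi_j)_j$, use the Euclidean distance. Let $\mathcal N_n=\{G\in\mathcal O_k:\mathrm{KL}(G)\le1/n\}$.

**Theorem 4 (Local minimax optimality).** *If $(k,\bar K)$ is regular, then for all large $n$,*

$$\inf_{\widetilde G_n}\sup_{G\in\mathcal N_n}\mathbb P_G\big(\mathsf d(\widetilde G_n,G)\ge cr_n\big)\ge c,$$

*where the infimum is over all estimators. Moreover,*

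$$\lim_{s\to\infty}\limsup_{n\to\infty}\sup_{G\in\mathcal N_n}\mathbb P_G\big(\mathsf d(\widehat G_n,G)\ge sr_n\big)=0.$$

The proof is in Appendix B.5.

## 4 Practical Implications

**1. Sparsity helps to estimate the gate.** For $K\ge2$, the centred slopes $t\xi_i$ converge at rate $n^{-1/2}$, and their error is a common rescaling up to $O_P(n^{-1})$. A new input is sent to the wrong cells with probability $O_P(n^{-1})$, by Step 1 of Appendix B.3. Neither exponent depends on $m$.

**2. The likelihood can find the number of experts without a penalty.** Suppose all true slopes are affinely independent, which is generic when $k_*\le d+1$, and let $K\ge2$. A point of $\mathcal Z_K$ satisfies $\beta^\top x\le\max_{j\ne l}s_j(x)$ for every $l$ and $x$. It therefore lies in every facet of the simplex $P_1$, so $\mathcal Z_K=\varnothing$.

With $\bar K=K$, Theorem 3 then gives $\mathbb P(|\widehat G_n|\ne k_*)\le Ce^{-cn}$. This holds for every $k\ge k_*$ if $K\ge3$, and for $k_*\le k<k_*^2$ if $K=2$. It uses the compactness of $\Omega$, which keeps the weights away from zero.

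**3. A penalty removes unused experts.** Case (c) can be handled by a small change to the estimator.

**Corollary 1.** *Let $m\in\mathbb N$, $mk_*\le k$ and $mk_*<k^\dagger$. Any estimator maximizing $\ell_n(G)-\sqrt n\,|G|$ over $\mathcal O_k$ to within $1$ is balanced with probability tending to one, and attains the rates in Table 1 in probability.*

The proof is in Appendix B.6.

## 5 Conclusion and Future Directions

For generic top-$K$ gates we have classified the fitted architectures and found sharp rates in all the identifiable cases. The results do not cover $d\le2$, $k_*\le3$, or experts that are always selected, and the constants are not uniform over the true model. The limit law of $n(\widehat\xi-\xi^*)$ remains open, as does the question of attaining these rates with an efficient algorithm.

## A Proofs for the Exact-specified Settings

### A.1 Proof of Lemma 1

Fix $x$. Let $A$ and $E$ contain the indices whose scores exceed and equal $s_{(L)}(x)$, respectively, and put $q=L-|A|$. The face of $P_L$ maximizing the inner product with $x$ is

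$$\sum_{j\in A}\beta_j^*+\operatorname{conv}\Big\{\sum_{j\in J}\beta_j^*:J\subseteq E,\ |J|=q\Big\}.$$

If $q=|E|$, this is a point. Otherwise its direction space is spanned by the differences of the slopes in $E$. By (A.2), its dimension is then $1$, $2$ or at least $3$, according as $|E|=2$, $|E|=3$ or $|E|\ge4$.

Every face arises in this way, and $x=0$ gives $\dim P_L\ge3$. On the connected open normal cone of a vertex, ranks $L$ and $L+1$ never tie, so the top set is constant there. This proves parts 1–3.

The graph of every polytope is connected. Applied to a vertex figure, this links any two edges at a common vertex through two-dimensional faces. Applied to $P_L$, it then gives part 4. ∎

### A.2 Proof of Lemma 2

Choose one fitted slope $\gamma_j$ from each cell. For every wall pair,

$$\gamma_j-\gamma_{j'}=\lambda_{jj'}\big(\beta_j^*-\beta_{j'}^*+O(\epsilon)\big),\qquad\lambda_{jj'}>0,$$

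where $\lambda_{jj'}$ is the ratio of the two lengths. Sum these identities around the triple of a triangular face. The left side vanishes and the three true slopes are not collinear. Hence the three factors differ by $O(\epsilon)$ times their maximum.

By Lemma 1(4), all factors equal $\lambda(1+O(\epsilon))$ for one $\lambda>0$. Since the graph of wall pairs is connected, $\gamma_j=u+\lambda(\beta_j^*+O(\epsilon))$ for some $u$ and all $j$.

Now replace one representative by another member of its cell, obtaining $u'$ and $\lambda'$. Comparing two unchanged representatives gives $\lambda'=\lambda(1+O(\epsilon))$, and then $u'=u+O(\lambda\epsilon)$. Thus $(\beta_i-u)/\lambda=\beta_j^*+O(\epsilon)$ for all $i\in\mathcal C_j$.

The shape is invariant under translation and positive scaling. It is smooth near the list that repeats each true slope $m$ times, where it takes the values $\xi_j^*$. The claim follows. ∎

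### A.3 Proof of Theorem 1

Every expert belongs to a wall pair, so it is ranked $K$-th on an open set. For $K=2$ this gives $\sum_ln_l\ge k_*$, hence $k^\dagger>k_*$. Thus $(k_*,K)$ is always regular. Apply Theorems 2 and 3 and Lemma 3 with $m=1$. ∎

## B Proofs for the Over-specified Settings

### B.1 Proof of Proposition 1

For (a) and (b), assume $k<k^\dagger$ and take $G_\nu\in\mathcal O_k$ with $h(G_\nu)\to0$. Pass to a subsequence with $|G_\nu|=k'$ and parameters converging to $(w_i,\beta_i,\theta_i)$. Both parts follow by contradiction from this claim.

> *The number $m$ is an integer, and each $\theta_j^*$ occurs at least $m$ times among the $\theta_i$. If $\mathcal Z_K=\varnothing$, then $k'=mk_*$.*

**Step 1 – The limiting router.** Pass to a further subsequence on which each difference of two fitted slopes is either always zero or has a convergent direction. The hyperplanes normal to these limiting directions, together with all hyperplanes $\{s_j=s_{j'}\}$, divide $\mathbb R^d$ into open cones, called *chambers*.

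On a chamber $R$, the true selected set is a constant $S_R$. At each point of $R$, the fitted selected set is eventually a constant $T_R$. Let $\tau(x)$ be the $\bar K$-th largest limiting score. For $x\in\overline R$,

$$\{i:\beta_i^\top x>\tau(x)\}\subseteq T_R,\qquad \min_{i\in T_R}\beta_i^\top x=\tau(x).\tag{1}$$

By Fatou's lemma and continuity, the limiting density equals $g_*$ on $(R\cap\mathcal U)\times\mathbb R$. Outside finitely many affine hyperplanes, distinct values of $\theta$ give distinct Gaussian laws. Identifiability of finite Gaussian mixtures therefore partitions $T_R$ into nonempty sets

$$T_R^j=\{i\in T_R:\theta_i=\theta_j^*\},\qquad j\in S_R.$$

It also shows that $\sum_{i\in T_R^j}(w_i/w_j^*)e^{(\beta_i-\beta_j^*)^\top x}$ is the ratio of the two softmax denominators. Exponentials are linearly independent on open sets, so the measure

$$\mu_R=\sum_{i\in T_R^j}\frac{w_i}{w_j^*}\,\delta_{\beta_i-\beta_j^*}\tag{2}$$

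does not depend on $j\in S_R$.

If $K=1$, then $|T_R^j|=\bar K=m$ and $\mathcal Z_1=P_1\ne\varnothing$, so the claim holds. Assume $K\ge2$ from now on.

**Step 2 – Adjacent chambers.** Let $R$ and $R'$ share a facet, and let $x$ be a generic point of it. By (A.2), distinct pairs of true slopes have nonparallel differences. Hence at most one pair of true scores ties at $x$. We record two facts.

(i) *If $s_l(x)>s_{(K)}(x)$, then $T_R^l=T_{R'}^l$, and so $\mu_R=\mu_{R'}$.*

Indeed, choose $j\in S_R$ with $s_j(x)=s_{(K)}(x)$. By (2), each $i\in T_R^l$ has a partner in $T_R^j$ with slope $\beta_i-\beta_l^*+\beta_j^*$. That partner has a strictly lower score at $x$. Thus $\beta_i^\top x>\tau(x)$, and $i\in T_{R'}$ by (1). The reverse inclusion is symmetric.

(ii) *If $S_{R'}$ replaces $j\in S_R$ by $j'$, then $|T_R^j|=|T_{R'}^{j'}|$, and $\mu_R$ is supported on a line parallel to $\beta_j^*-\beta_{j'}^*$.*

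Here (i) applies to all $K-1$ common experts, which gives the equal cardinalities. Members of $T_R^j$ are absent from $T_{R'}$. By (1), they all have score $\tau$ throughout the facet, so their slope differences are normal to it.

**Step 3 – The measure $\mu_R$ is a single fixed point mass.** If $K\ge3$, fact (i) applies at every facet, so $\mu_R$ is constant. There are two distinct wall pairs, so (ii) gives $\mu_R=\lambda\delta_u$.

Let $K=2$. By (i), both $\mu_R$ and $T_R^l$ are constant over the chambers of the convex cone $U_l$. Every neighbour of $l$ in $P_1$ is second somewhere in $U_l$, so $n_l\ge3$. Two distinct pairs are therefore exchanged inside $U_l$, and (ii) gives $\mu_R=\lambda_l\delta_{u_l}$ there.

On $\overline U_l$ we have $\tau(x)=s_{(2)}(x)+u_l^\top x$. For neighbours $l,l'$ in $P_1$, continuity across their wall gives $u_l-u_{l'}=c_{ll'}(\beta_l^*-\beta_{l'}^*)$. Summing around triangles and applying Lemma 1(4) shows that all $c_{ll'}$ agree. Thus $u_l=u+c\beta_l^*$.

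If $c\ne0$, the $u_l$ are distinct, so each fitted expert is selected in at most one cone $U_l$. Put $m_l=|T_R^l|\le\bar K-1$. The number of fitted experts used in $U_l$ is at least

$$m_l+(\bar K-m_l)n_l\ge\bar K-1+n_l.$$

Summing gives $k'\ge k^\dagger$, a contradiction. Hence $c=0$.

By (1), all fitted experts with slope $\beta_l^*+u$ are selected in $U_l$, so their total weight is $\lambda_lw_l^*$. Where $l$ is second in a neighbouring cone $U_{l'}$, a subset of them has weight $\lambda_{l'}w_l^*$. Thus $\lambda_{l'}\le\lambda_l$. Symmetry and connectivity show that all $\lambda_l$ agree. Again $\mu_R=\lambda\delta_u$ for all $R$.

**Step 4 – Equal multiplicities.** Put $I_j=\{i:\beta_i=\beta_j^*+u\}$. Each $T_R^j$ is a subset of $I_j$ of weight $\lambda w_j^*$.

Call $j$ *high* if it is among the top $K-1$ on some chamber. On that chamber, (1) gives $T_R^j=I_j$. Since weights are positive, $T_R^j=I_j$ then holds whenever $j\in S_R$. Each $S_R$ has at least $K-1$ high members and $|T_R|=\bar K$. Hence $|T_R^j|$ depends only on $j$ and $S_R$; call it $m_j(S_R)$.

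Along an edge of $P_K$, common experts keep their multiplicities by (i). The two exchanged experts have equal multiplicities by (ii), and we label the edge with this number. In a triangle, each expert has the same multiplicity at all vertices containing it, so the three labels agree. By Lemma 1(4), all edges have one label $m'$.

Given $j\in S$, follow edges from $S$ until $j$ first leaves, which is possible by (A.2). This shows $m_j(S)=m'$. Therefore $\bar K=m'K$, and the first assertion of the claim holds.

Finally, $\tau(x)=s_{(K)}(x)+u^\top x$. If $\mathcal Z_K=\varnothing$, every fitted score exceeds $\tau$ on an open set. Every fitted expert then belongs to $I_j$ for a high $j$, and such a set has size $m$. Hence $k'\le mk_*$. This proves the claim.

**Step 5 – Cases (c) and (d).** For (c), append to $G^\circ$ an expert with slope in $\mathcal Z_K\subseteq P_1$ and give it the last index. It is almost surely not selected.

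For (d), take for each $l\in\mathcal V$:

- $\bar K-1$ copies of expert $l$, with slope $3\beta_l^*$ and weight $w_l^*/(\bar K-1)$;
- for each $j$ that is strictly second somewhere in $U_l$, one copy of expert $j$, with slope $2\beta_l^*+\beta_j^*$ and weight $w_j^*$.

This list has $k^\dagger$ members. Suppose $l$ is first and $j$ is second at $x$, with no ties. Every score constructed from $l'\ne l$ is at most $2s_j+s_l<2s_l+s_j$. The selected scores are therefore $3s_l$, taken $\bar K-1$ times, and $2s_l+s_j$. The common factor $e^{2s_l}$ cancels in the softmax, leaving $g_*$. For neighbours $l,l'$, expert $l$ occurs with both slopes $3\beta_l^*$ and $2\beta_{l'}^*+\beta_l^*$. ∎

### B.2 Proof of Lemma 3

For $m=1$, use $M_{j1}=\Delta a_i^\top x+\Delta b_i$, $2M_{j2}=M_{j1}^2+\Delta\sigma_i$, and the boundedness of $\Omega$.

Let $m\ge2$. Compactness of $\Omega$ bounds the $p_i$ from below. The quadratic part of $M_{j2}$ is $\frac12\sum_ip_i(\Delta a_i^\top x)^2$, which controls $\|\Delta a_i\|^2$. For the other terms we use Zhang and Zhang (2026, Theorem 2.2):

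> *If $p_1,\dots,p_m>0$ sum to one and real numbers $u_i,v_i$ satisfy $\sum_ip_ie^{u_iz+v_iz^2}=1+O(z^{2m+1})$, then all $u_i$ and $v_i$ vanish.*

Put $\kappa=\max_{i\in\mathcal C_j}\max(|\Delta b_i|,|\Delta\sigma_i|^{1/2})$ and suppose $\kappa>0$. The vectors $(p_i,\Delta b_i/\kappa,\Delta\sigma_i/\kappa^2)_i$ lie in a compact set containing no such solution. Hence $\max_{r\le2m}|M_{jr}(0)|/\kappa^r\gtrsim1$. Since $\kappa$ is bounded, $\mathcal M_j\gtrsim\kappa^{2m}$. ∎

### B.3 Proof of Proposition 2

Write $f_j=f_{\theta_j^*}$, and let $f_j^{(r)}$ be its $r$-th derivative in the mean. Choose $\epsilon_0<1$ so that, for $\|\theta-\theta_j^*\|\le\epsilon_0$ and $x\in\mathcal X$,

$$f_\theta\gtrsim f_j^{5/4},\qquad |\partial_\theta^\iota f_\theta|\lesssim f_j^{3/4}\quad(|\iota|\le2m+2).\tag{3}$$

On any compact set of inputs where the true Gaussian laws are pairwise distinct,

$$\int\Big|\sum_j\sum_{r=0}^{2m}c_{jr}f_j^{(r)}\Big|\,dy\gtrsim\sum_{j,r}|c_{jr}|.\tag{4}$$

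Indeed, $f_j^{(r)}/f_j$ is a polynomial in $y$ of exact degree $r$. Among distinct Gaussian densities, one dominates the others by more than any polynomial as $y\to\infty$. This gives linear independence, and compactness gives (4).

**Step 1 – Taylor expansion and upper bounds.** Let $B=\sup_{\mathcal X}\|x\|$ and

$$W(\rho)=\Big\{x\in\mathcal X:\min_{j\ne j'}|(\xi_j^*-\xi_{j'}^*)^\top x|\le2B\rho\Big\}.$$

Then $P_X(W(\rho))\lesssim\rho$. Outside $W(\mathcal D_{\rm r})$, the fitted selected set is $S^\uparrow(x)=\bigcup_{j\in S(x)}\mathcal C_j$. For $j\in S(x)$ put

$$q_j(x)=\frac{\Pi_je^{t(\xi_j^*)^\top x}}{\sum_{l\in S(x)}\Pi_le^{t(\xi_l^*)^\top x}},$$

and let $q_j^*$ be the true gate value. With the selected set fixed, the gate value of $i\in\mathcal C_j$ is a smooth function of $(t,\pi,\xi)$. It equals $q_jp_i$ at the true shape. Write it as $q_jp_i+e_i$, so that $|e_i|\lesssim\mathcal D_{\rm r}$.

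Suppose $\Delta\theta_i=(\kappa\alpha_1,\kappa\alpha_2,\kappa^2\alpha_3)$, with $\kappa\le1$ and $\alpha$ bounded. Expand $\varphi(v)=f_{\theta_j^*+(v\alpha_1,v\alpha_2,v^2\alpha_3)}$ about $0$ to order $2m$, and evaluate at $\kappa$. The remainder is

$$\mathrm{Rem}_i=\frac1{(2m)!}\int_0^\kappa(\kappa-v)^{2m}\varphi^{(2m+1)}(v)\,dv,$$

and (3) gives

$$|\mathrm{Rem}_i|+\|\nabla_\alpha\mathrm{Rem}_i\|\lesssim\kappa^{2m+1}f_j^{3/4}.\tag{5}$$

The heat equation $\partial_\sigma f=\frac12\partial_b^2f$ identifies the Taylor coefficients with those defining $M_{jr}$. Outside $W(\mathcal D_{\rm r})$ we obtain

$$g_G-g_*=\sum_{j\in S(x)}\Big\{(q_j-q_j^*)f_j+q_j\sum_{r=1}^{2m}M_{jr}f_j^{(r)}+\sum_{i\in\mathcal C_j}\big(q_jp_i\mathrm{Rem}_i+e_if_{\theta_i}\big)\Big\}.\tag{6}$$

Take $\kappa=\max_{i\in\mathcal C_j}\max(\|\Delta a_i\|,|\Delta b_i|,|\Delta\sigma_i|^{1/2})$. Lemma 3 gives $\kappa^{2m}\lesssim\mathcal M_j$, so

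$$|\mathrm{Rem}_i|\lesssim\sqrt{\epsilon_0}\,\mathcal M_jf_j^{3/4}.\tag{7}$$

Let $\Phi=\sum_{j\in S(x)}f_j^{3/4}$. Outside $W(\mathcal D_{\rm r})$ we now have $|g_G-g_*|\lesssim(\mathcal D_{\rm r}+\mathcal D_{\rm s})\Phi$. Since $\int\Phi^2/g_*\,dy\lesssim1$, the conditional $\chi^2$ divergence there is $O((\mathcal D_{\rm r}+\mathcal D_{\rm s})^2)$. On $W(\mathcal D_{\rm r})$ the conditional KL divergence is bounded, because $\log(g_G/g_*)\lesssim1+y^2$. As $\mathcal D_{\rm r}$ is bounded, all the upper bounds follow.

Both losses are bounded, so for the lower bounds we may assume that $h(G)$ is small.

**Step 2 – Lower bound at the walls.** Fix a wall pair $\{j,j'\}$, and let $\nu$ be the unit vector along $\beta_j^*-\beta_{j'}^*$. By (A.3), two true Gaussian laws agree only on a proper affine subspace of $\nu^\perp$, if at all. We can therefore choose a closed ball $\mathcal B\subset\mathcal U$, of radius $\rho$ and centred at a point $x_0$ of the wall, such that:

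- the true Gaussian laws are pairwise distinct on $\mathcal B$;
- $S(x)$ contains $j$ but not $j'$ when $\nu^\top x>0$, and the reverse when $\nu^\top x<0$.

Let $N=\{x\in\mathcal B:T_G(x)\ne S^\uparrow(x)\}$. Both sets have $\bar K$ members. Thus at $x\in N$ some cell outside $S(x)$ receives gate mass bounded away from zero. Replacing every fitted expert by the centre of its cell changes the conditional density by $O(\epsilon_0)$ in $L^1(dy)$. For small $\epsilon_0$, (4) gives $\int|g_G-g_*|\,dy\gtrsim1$ on $N$. Hence

$$\operatorname{vol}(N)\lesssim h^2(G).\tag{8}$$

Take $i\in\mathcal C_j$, $i'\in\mathcal C_{j'}$ and $\gamma=\beta_i-\beta_{i'}$. Suppose $\gamma^\top\nu\le0$. For $z\perp\nu$ and $v>0$, index $i$ cannot outrank $i'$ at $z+v\nu$ while being outranked at $z-v\nu$. So $N$ fills at least half of $\mathcal B$, contradicting (8) for small $h$.

Thus $\gamma/\|\gamma\|=\nu\cos\phi+e\sin\phi$, with $0\le\phi<\pi/2$ and a unit vector $e\perp\nu$. The set

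$$\{z\in\nu^\perp:\|z-x_0\|\le\rho/2,\ |e^\top z|\ge\rho/4\}$$

has $(d-1)$-volume bounded below uniformly in $e$. For such $z$, take $v$ of sign opposite to $e^\top z$ with $0<|v|<(\rho/4)\sin\phi$. At $x=z+v\nu$, the numbers $\gamma^\top x$ and $\nu^\top x$ have opposite signs, so $x\in N$. Hence $\operatorname{vol}(N)\gtrsim\phi$. By (8) and Lemma 2,

$$\mathcal D_{\rm r}\lesssim h^2\le\|g_G-g_*\|_1.\tag{9}$$

**Step 3 – Lower bound inside the regions.** For each vertex $S$ of $P_K$, fix a closed ball $\mathcal B_S\subset\mathcal U$ on which $S(x)=S$, no true scores tie, and the true Gaussian laws are distinct. By (9), it misses $W(\mathcal D_{\rm r})$ for small $h$.

Apply (4) to (6) and integrate over $\mathcal B_S$. The $q_j$ are bounded below, and all norms on polynomials of degree at most $2m$ are equivalent. By (7), the remainders are absorbed for small $\epsilon_0$. Therefore

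$$\sum_{j\in S}\Big(\mathcal M_j+\int_{\mathcal B_S}|q_j-q_j^*|\,dx\Big)\lesssim\|g_G-g_*\|_1+\mathcal D_{\rm r}\lesssim\|g_G-g_*\|_1.$$

If $K\ge2$ and $j,l\in S$ are distinct, then

$$\log\frac{q_j}{q_l}-\log\frac{q_j^*}{q_l^*}=(t-t_*)(\xi_j^*-\xi_l^*)^\top x+\log\frac{\Pi_j}{\pi_j^*}-\log\frac{\Pi_l}{\pi_l^*}.$$

Both the slope and the intercept of this affine function are thus $O(\|g_G-g_*\|_1)$. Adjacent vertices of $P_K$ share an expert, and every expert occurs at some vertex. Together with $\sum_j\Pi_j=\sum_j\pi_j^*=1$, this gives the same bound for each $|\Pi_j-\pi_j^*|$.

Hence $\mathcal D_{\rm s}\lesssim\|g_G-g_*\|_1\le2h$. With (9), this completes the proof. ∎

### B.4 Proofs of Theorems 2 and 3

Let $H(u,\mathcal F)$ be the logarithm of the least number of $L^2$ brackets of size $u$ covering $\{\sqrt g:g\in\mathcal F\}$. Put $\mathcal F_k=\{g_G:G\in\mathcal O_k\}$ and $\mathcal F(\delta)=\{g_G\in\mathcal F_k:h(G)\le\delta\}$.

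**Lemma 4.** *For every $(k,\bar K)$, $H(u,\mathcal F_k)\lesssim\log(2+1/u)$. If $(k,\bar K)$ is regular, then $H(u,\mathcal F(\delta))\lesssim\log(2+\delta/u)$ for all $u,\delta>0$.*

*Proof.* Fix $0<\eta<1$. We divide the lists into at most $(C/\eta)^C$ groups and compare each $G$ with a representative $G'$ of its group.

**Step 1 – Brackets on an ellipsoid.** Let $Q=\{Az:\|z\|\le1\}$ with $A$ invertible. Let $v_{ii'}$ be the unit vector along $A^\top(\beta_i-\beta_{i'})$, or zero if the slopes agree. Group the lists by their length and by which $v_{ii'}$ vanish. Subdivide so that all parameters and all $v_{ii'}$ agree to within $\eta$. The bound on the number of groups does not depend on $A$.

Within a group, all lists select the same set at $Az$, unless $|v_{ii'}^\top z|\le\eta$ for a nonzero $v_{ii'}$ of the representative. This exceptional set has volume $O(\eta\operatorname{vol}Q)$.

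The expert densities and their parameter gradients have a common envelope $F(y)=Ce^{-cy^2}$. On $Q\cap\mathcal X$ we therefore have $|g_G-g_{G'}|\lesssim\eta F$ off the exceptional set, and $|g_G-g_{G'}|\lesssim F$ on it. Since $|\sqrt g-\sqrt{g'}|^2\le|g-g'|$, there is a function $\Lambda_Q$, depending only on the group, such that on $(Q\cap\mathcal X)\times\mathbb R$,

$$|\sqrt{g_G}-\sqrt{g_{G'}}|\le\Lambda_Q,\qquad\|\Lambda_Q\|_2^2\lesssim\eta\operatorname{vol}Q.\tag{10}$$

Taking for $Q$ a ball containing $\mathcal X$ proves the first assertion. It also proves the second when $\delta$ is bounded below.

**Step 2 – Near the boundaries.** Let $\delta$ be small and $h(G)\le\delta$. By Propositions 1 and 2, $G$ is balanced, $\Delta(G)\le\epsilon_0$, $\mathcal D_{\rm r}\le C_0\delta^2$ and $\mathcal D_{\rm s}\le C_0\delta$.

The set $W=W(C_0\delta^2)$ lies in a bounded number of centred ellipsoids, each of volume $O(\delta^2)$. Take the common refinement of their groupings. By (10), the squared bracket width contributed by $W$ is $O(\eta\delta^2)$.

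**Step 3 – Away from the boundaries.** Put $\kappa=\delta^{1/(2m)}$. Refine the groups so that the cells agree and the following quantities agree to within $\eta$:

- $(\xi_i-\xi_j^*)/\delta^2$ for $i\in\mathcal C_j$;
- the coefficients of $M_{jr}/\delta$ for $r\le2m$;
- $(\Delta a_i/\kappa,\Delta b_i/\kappa,\Delta\sigma_i/\kappa^2)$;
- $(t-t_*)/\delta$ and $(\Pi_j-\pi_j^*)/\delta$, if $K\ge2$.

All are bounded, by Step 2 and Lemma 3. So there are still at most $(C/\eta)^C$ groups.

Compare (6) for $G$ and $G'$ outside $W$. The quantities $q_j$ and $q_jM_{jr}$ change by $O(\delta\eta)$. By (5) and $\kappa^{2m+1}\le\delta$, each remainder term changes by $O(\delta\eta)f_j^{3/4}$. Each $e_i$ is a smooth function of $(t,\pi,\xi)$ that vanishes at the true shape. It is therefore $O(\delta^2)$ and changes by $O(\delta^2\eta)$.

Hence $|g_G-g_{G'}|\lesssim\delta\eta\Phi$, and so

$$|\sqrt{g_G}-\sqrt{g_{G'}}|\lesssim\frac{\delta\eta\,\Phi}{\sqrt{g_{G'}}}.$$

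By (3), $\Phi^2/g_{G'}\lesssim\sum_jf_j^{1/4}$, which has bounded integral. Each group thus fits in one bracket of size $O(\delta\sqrt\eta)$, which proves the lemma. ∎

We use Wong and Shen (1995, Theorem 1), with $\ell_n^*$ denoting the true log-likelihood:

> *There are absolute constants $c_1,\dots,c_4>0$ such that, for any class of densities $\mathcal F$, the condition $\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}H^{1/2}(u/c_3,\mathcal F)\,du\le c_4\sqrt n\,\epsilon^2$ implies, in outer probability,*
> $$\mathbb P\Big(\sup_{g\in\mathcal F,\ \|\sqrt g-\sqrt{g_*}\|_2\ge\epsilon}\big(\ell_n(g)-\ell_n^*\big)\ge-c_1n\epsilon^2\Big)\le4e^{-c_2n\epsilon^2}.$$

For $\mathcal F=\mathcal F(2\epsilon)$, Lemma 4 bounds the integral by $C\epsilon$. The condition therefore holds once $n\epsilon^2$ exceeds a constant. Summing over the radii $2^r\epsilon$, $r\ge0$, gives

$$\mathbb P\big(\exists G\in\mathcal O_k:\ h(G)\ge\epsilon,\ \ell_n(G)\ge\ell_n^*-1\big)\le Ce^{-cn\epsilon^2}.\tag{11}$$

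After enlarging $C$, this holds for all $\epsilon>0$. Since $G^\circ\in\mathcal O_k$, the MLE satisfies $\ell_n(\widehat G_n)\ge\ell_n^*-1$, and Theorem 2 follows. Propositions 1(b) and 2 then give the bound in Theorem 3, and Lemma 3 gives the individual rates. ∎

### B.5 Proof of Theorem 4

Perturb $G^\circ$ as follows. All changes except the second affect only the first cell.

- **Shape.** Add $\epsilon e$ to every slope in the cell, where $e$ is a unit vector orthogonal to $\beta_1^*-\beta_2^*$. This turns that difference through an angle of order $\epsilon$. Hence $\mathcal D_{\rm r}\asymp\epsilon$ and $\mathcal D_{\rm s}\lesssim\epsilon$.
- **Scale.** Multiply all slopes by $1+\epsilon$. Then $\mathcal D_{\rm s}\lesssim\epsilon$.
- **Weights.** Multiply the weights in the cell by $1+\epsilon$. Then $\mathcal D_{\rm s}\lesssim\epsilon$.
- **Experts, $m=1$.** Shift the chosen coordinate by $\epsilon$. Then $\mathcal D_{\rm s}\lesssim\epsilon$.
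- **Expert slopes, $m\ge2$.** Take $\Delta a_r=\epsilon\zeta_re$ for a unit vector $e$. Since $\sum_r\varpi_r\zeta_r=0$, we have $\mathcal D_{\rm s}\lesssim\epsilon^2$.
- **Intercepts and variances, $m\ge2$.** Take $\Delta b_r=\epsilon\zeta_r$ and $\Delta\sigma_r=-\epsilon^2$, as in Wu and Yang (2020) and Zhang and Zhang (2026). The quadrature is exact through degree $2m-1$, so $\mathcal D_{\rm s}\lesssim\epsilon^{2m}$.

In all cases but the first, $\mathcal D_{\rm r}=0$. By Proposition 2, a suitable $\epsilon$ gives $G_n\in\mathcal N_n$ with $\mathsf d(G_n,G^\circ)\gtrsim r_n$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/\sqrt2$. Le Cam's two-point argument gives the lower bound.

For the upper bound, Propositions 1 and 2 and Lemma 3 give $\mathsf d(G,G^\circ)\lesssim r_n$ on $\mathcal N_n$ for large $n$. For any event $A$, the data-processing inequality gives

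$$\mathbb P_G(A)\log\frac1{\mathbb P(A)}\le n\,\mathrm{KL}(G)+\log2\le1+\log2.$$

Apply this to $A=\{\mathsf d(\widehat G_n,G^\circ)\ge sr_n/2\}$ and use Theorem 3. ∎

### B.6 Proof of Corollary 1

Compare the estimator $\widetilde G_n$ with $G^\circ$.

If $|\widetilde G_n|<mk_*$, then $\ell_n(\widetilde G_n)-\ell_n^*\ge-k\sqrt n-1$. Proposition 1(a) bounds $h$ from below on such lists. By the global bound in Lemma 4 and the Wong–Shen inequality at a fixed radius, this event has probability tending to zero.

If $|\widetilde G_n|>mk_*$, then $\ell_n(\widetilde G_n)-\ell_n^*\ge\sqrt n-1$. Cover $\mathcal F_k$ by $Cn^C$ brackets of size $1/n$. Each squared upper bracket integrates to at most $(1+1/n)^2$, so $\sup_Ge^{\ell_n(G)-\ell_n^*}$ has outer expectation $O(n^C)$. By Markov's inequality, this event has probability $O(n^Ce^{-\sqrt n})$.

With probability tending to one, therefore, $|\widetilde G_n|=mk_*$ and $\ell_n(\widetilde G_n)\ge\ell_n^*-1$. Apply (11), Propositions 1(b) and 2, and Lemma 3 to the regular pair $(mk_*,\bar K)$. ∎
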